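# Privacy Menus for "Free" Services: Six Identical Providers Leave No Gap in Pure Equilibrium, but Four Can

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much competition does it take before every user of a free online service is offered the privacy level she prefers? We study this question in the model of Huang and Sankar, allowing each service provider (SP) to list an arbitrary closed set of privacy risks before competing on quality of service (QoS). The SPs are identical, the market is covered, surplus is strictly concave in risk, and every feasible risk is ideal for some consumer. We show that: (i) with six or more SPs and costless options, every pure subgame perfect equilibrium offers every feasible risk, and these equilibria have a complete description that does not depend on the distribution of privacy preferences; (ii) with two, three or four SPs, there are markets in which gaps persist in equilibrium; and (iii) with six or more SPs, a cost $\eta>0$ per option, and regularity conditions on surplus, any pure equilibrium has margins and allocative losses $O(\eta^{2/3})$. The case of five SPs remains open. Results (i) and (iii) also cover the multi-store Hotelling game with quadratic transportation costs and uniform consumers.

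**Keywords:** free online services, privacy menus, product lines, market segmentation, barriers to entry.

## I. Introduction

Users of a free service pay for it by accepting a privacy risk, and they differ in how much risk they will accept. Huang and Sankar [1] asked whether a marketplace can give them a real choice. In their model each SP advertises one risk level and then competes on QoS. They solved the linear two-SP case, reported numerical evidence of instability with three SPs, and left open whether privacy differentiation can overcome barriers to entry.

An SP can also offer several privacy settings, and doing so involves a trade-off. A wider menu fits more consumers. It also brings the SP closer to its rivals and intensifies competition on QoS. SPs may therefore leave whole ranges of privacy levels unoffered, even when offering them costs nothing.

With one level per SP, no finite number of SPs can close these gaps. We show that with menus, six identical SPs close all of them. The reason is that a new option harms mainly the nearest SPs. If there are six SPs, some gap can be entered profitably by one that lists nothing nearby.

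### A. Related Work

The model of [1] descends from Hotelling's. Its uniform case is equivalent to the quadratic model of d'Aspremont, Gabszewicz and Thisse [2], whose single-product oligopoly version was studied by Brenner [3].

The closest work concerns product lines. Champsaur and Rochet [4] let two firms choose intervals of qualities and then price schedules of the Mussa–Rosen type [5]. They found that the firms leave a gap between their intervals. Martinez-Giralt and Neven [6] showed that duopolists who may open two stores each use only one location. Tabuchi [7] showed that this conclusion fails with three or more firms, which do multiply their brands. To our knowledge, the equilibria have not been determined when product lines are unrestricted and may interlace, and no fixed number of firms was known to eliminate all gaps.

Other treatments of multiproduct oligopoly change the demand system, using nonlocalized competition [8] or firm-specific consumer locations [9]. Schmalensee [10] proposed product proliferation as a barrier to entry. Judd [11] observed that a multiproduct incumbent is reluctant to fight over one product, and a form of this effect drives our Theorem 2.

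The decay rate $2-\sqrt3$ that we use is familiar from pricing on a circle; see, for example, Vogel [12]. The numbers four and six also appear, for unrelated reasons, in Selten's cartel model [13].

### B. Our Contributions

All results assume identical SPs, a covered market, and the convexity and range conditions of Section II.

1. We solve the QoS stage for arbitrary closed menus. Its pure equilibrium outcome exists and is unique (Proposition 1).
2. For six or more SPs and costless options, we determine all pure equilibria of the full game. Each offers every feasible privacy level (Theorem 1).
3. Some of these equilibria contain local monopolies protected by complete menus. In smooth markets with six or more SPs, a small positive cost per option rules out such monopolies except on short ranges, and any pure equilibrium is nearly efficient (Theorem 2).
4. Theorem 1 is false for two, three and four SPs (Theorem 3). The exact threshold is therefore five or six.

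We do not decide the case of five SPs. We also do not prove that pure equilibria exist when options are costly and there are six or more SPs. Theorem 2 is proved for a larger class of menu profiles, which is never empty.

### C. Organization of the Paper

Section II formulates the game and solves its later stages. Section III treats six or more SPs, and Section IV treats at most four. Section V concludes. The proofs are in the Appendix.

## II. Problem Model and Game Formulation

### A. Market Model

As in [1], privacy tolerance has a continuous distribution function $F$. A consumer is identified with her normalized tolerance $x$, which is uniform on $[0,1]$. An option with privacy risk $q$ and QoS $v$ gives her utility $v+t(x-F(q))q$. It gives its SP the per-consumer profit $R_P(q)+p_0-C_P(q)-c_0v$. Here $R_P$ and $C_P$ are the revenue and cost of using private data, $p_0$ is untargeted revenue, and $c_0,t>0$. Put

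$$
g(q)=qF(q)-\frac{R_P(q)-C_P(q)}{c_0t},\qquad P=\frac{R_P(q)+p_0-C_P(q)-c_0v}{c_0t}.
$$

Up to a positive affine transformation, the consumer's utility is

$$
xq-g(q)-P. \tag{1}
$$

Choosing a QoS is thus equivalent to choosing the *margin* $P$. We call $g+P$ the *price* of the option, although no money changes hands. Profits are measured in units of $c_0t$.

**Modelling Assumption 1.** All SPs have the same revenue and cost functions. Margins are nonnegative, and every consumer selects an option.

**Modelling Assumption 2.** The feasible risks form a compact interval $Q$ on which $g$ is strictly convex, with all chord slopes in $[0,1]$.

Each consumer therefore has one *ideal* risk, which maximizes $xq-g(q)$ over $Q$, and each feasible risk is ideal for someone. We impose no sign constraint on QoS. Equilibrium QoS is nonnegative when $p_0$ is large.

In the linear specification of [1] with tolerance uniform on $[0,\bar\varepsilon]$, we have $g(q)=q^2/\bar\varepsilon-\alpha q/t$. For $0\le\alpha\le t$, Assumption 2 holds if risks are restricted to the interval of ideal risks. After rescaling, $Q=[0,1]$ and $g(q)=q^2/2$. We call this the *uniform market*. It is the quadratic Hotelling model with stores located inside the city.

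### B. Non-cooperative Game Formulation

There are $m\ge2$ SPs and three stages.

1. Each $SP_i$ lists a nonempty closed menu $A_i\subseteq Q$ and pays $\eta\ge0$ per option. Menus are finite if $\eta>0$.
2. Each $SP_i$ chooses a lower semicontinuous margin schedule $A_i\to[0,\infty)$.
3. Consumers maximize (1), with ties between SPs split equally.

We study subgame perfect Nash equilibria (SPNE) in pure strategies. Throughout, $\pi_i$ is profit before listing costs.

### C. The Subgame Perfect Nash Equilibrium

Let $A=\bigcup_iA_i$ and $A_{-i}=\bigcup_{j\ne i}A_j$. Let $D$ be the set of risks listed by at least two SPs. A *gap* is a component of $\mathbb R\setminus A$. A *cell* of $SP_i$ is a component of $\mathbb R\setminus A_{-i}$.

For a nonempty closed set $B\subseteq Q$, let $L_Bf$ equal $f$ on $B$ and be affine across each bounded component of $\mathbb R\setminus B$. It has slope $0$ to the left of $B$ and slope $1$ to the right. We extend $g$ to $\mathbb R$ as $L_Qg$.

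**Proposition 1.** *For any menus, exactly one bounded function $h$ on $A$ satisfies*

$$
2h=g+L_{A_{-i}}h\quad\text{on }A_i,\qquad i=1,\dots,m. \tag{2}
$$

*The margins $P=h-g$ form an equilibrium of stage 2, vanish on $D$, and satisfy*

$$
0\le P\le\max_i\max_Q\,(L_{A_{-i}}g-g). \tag{3}
$$

*All pure equilibria of stage 2 give almost every consumer the same risk, and give $SP_i$ the profit*

$$
\pi_i=\sum_{\text{cells }I\text{ of }SP_i}\int_I(\psi_i')^2. \tag{4}
$$

*Here $\psi_i$ equals $P$ on $A_i$ and $0$ on $A_{-i}$, is affine across bounded gaps, and is constant on unbounded gaps.*

The proof is in Appendix A. By backward induction, the pure SPNE menus are exactly the pure Nash equilibria of the game with payoffs (4), less listing costs.

## III. Market with Six or More Service Providers

### A. Costless Options

**Theorem 1.** *Let $m\ge6$ and $\eta=0$. Menus $A_1,\dots,A_m$ are played in a pure SPNE if and only if both of the following hold.*

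1. *Every feasible risk is offered: $A=Q$.*
2. *Whenever a cell of $SP_i$ meets $Q$, each of its finite endpoints is listed by at least two SPs other than $SP_i$.*

*In every such SPNE,*

$$
\pi_i=\frac14\int\big((L_{A_{-i}}g-g)'\big)^2, \tag{5}
$$

*and the loss of total surplus relative to the first best is $\frac12\sum_i\pi_i$.*

The proof is in Appendices B and C. Equilibria exist, since $A_1=\dots=A_m=Q$ satisfies both conditions. Neither condition involves $g$. For a given $Q$, the set of equilibrium menus is therefore the same for all preference distributions and revenue models satisfying our assumptions.

Condition 2 says when an SP can keep a range of risks to itself. If only one rival listed an endpoint of the range, the SP would retreat slightly in order to soften that rival. Two rivals at the endpoint compete its margin down to zero, so retreating achieves nothing.

### B. Costly Options

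**Theorem 2.** *Let $m\ge6$ and $\eta>0$. Suppose that $g\in C^2(Q)$, that $1/\kappa\le g''\le\kappa$, and that $g'(Q)=[0,1]$. Consider finite menus with two properties.*

*(a) No SP can raise $\pi_i$ by more than $\eta$ by adding one option.*

*(b) If three consecutive points of $A$ are listed only by $SP_i$, deleting the middle one lowers $\pi_i$ by at least $\eta$.*

*Then every margin is at most $C\eta^{2/3}$. Every consumer selects a risk within $C\eta^{1/3}$ of her ideal and obtains utility within $C\eta^{2/3}$ of $\max_Q(xq-g(q))$. The constant $C$ depends only on $\kappa$. In particular, these bounds hold in every pure SPNE.*

The proof is in Appendix D. Properties (a) and (b) can be met for every $\eta$. Assign the points of a fine grid cyclically to the SPs. Then (b) is vacuous, and (3) gives (a).

### C. Illustration of Results

Consider the uniform market with $m\ge6$. Let $SP_1$ list all of $[0,1]$, and let every other SP list only the most private level, $0$. By Theorem 1 this is an equilibrium when $\eta=0$. The incumbent earns $1/12$, the others earn nothing, and the surplus loss is $1/24$, however large $m$ is. A complete menu is then an insurmountable barrier to entry.

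If options cost a little, the incumbent leaves small spaces between them. An entrant into a space of length $d$ meets a soft response, because the incumbent has many consumers on neighboring options. Inside an exclusive range of length $\ell$, the entrant earns at least a constant times $d\ell^2$. The incumbent's own gain from filling that space is only of order $d^3$. This difference forces $\ell=O(\eta^{1/3})$.

## IV. Market with at Most Four Service Providers

**Theorem 3.** *Let $\eta=0$. For each $m\in\{2,3,4\}$ there is a market satisfying Assumptions 1 and 2 with a pure SPNE in which $A$ is at most countable.*

For $m=2$ this is the maximal differentiation outcome of [2], [4], [6], and it can be checked directly. In the uniform market let $A_2=\{1\}$. By Lemma 1(b) below, no menu with largest element $s$ earns more than $[0,s]$. By (2) and (4), that menu earns

$$
\frac{(1-s)(3+s)^2}{36}+\frac{s^3}{12}=\frac{9-3s-5s^2+2s^3}{36},
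$$

which is largest at $s=0$. By symmetry, $(\{0\},\{1\})$ is an equilibrium.

For $m=3$ and $m=4$, Appendix E constructs interlaced menus for a strictly convex $g$ with kinks. Every SP has an option close to every gap, and so loses more than it gains by entering.

## V. Conclusions

Under our assumptions, six SPs guarantee a full range of privacy choices in every pure equilibrium with costless options, and four do not. A full range need not be supplied competitively, because a complete menu blocks entry. In smooth markets with six or more SPs, that barrier disappears when options have a small positive cost. The remaining questions include five SPs, unequal untargeted revenues, and mixed equilibria with costly options.

## Appendix

### A. Proof of Proposition 1

Call a function *admissible* if it is convex on $\mathbb R$, with slope $0$ to the left of $Q$ and slope $1$ to the right. If $f$ is admissible, then $L_Bf$ is admissible, lies above $f$, and decreases as $B$ grows. The operator $L_B$ preserves order and does not increase supremum distances.

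**The fixed point.** Half the right side of (2) defines an order-preserving $\frac12$-contraction on bounded functions on $A$. On $D$ it equals $(g+h)/2$, whichever owner is used. Hence (2) has a unique solution, which equals $g$ on $D$, lies above every subsolution, and lies below every supersolution. Comparison with $g$ and with $g$ plus a constant gives (3).

The map $f\mapsto\frac12(g+\max_iL_{A_{-i}}f)$ is a contraction on admissible functions. On $A_i$ the maximum is attained at $i$, so its fixed point solves (2). Thus $L_Ah$ is admissible. From now on we extend $h$ in this way.

**A profit formula.** Given arbitrary schedules, their *envelope* $f$ is the largest admissible function below all posted prices. It satisfies $f=L_Af\ge g$. By convex duality, almost every consumer selects the unique maximizer $q(x)$ of $xq-f(q)$, at price $f(q(x))$. The law of $q(x)$ is the measure $f''$.

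Fix $i$ and suppose $f=g$ on $D$. Define $\psi_f$ like $\psi_i$, using $f-g$ in place of $P$. It is Lipschitz on each closed cell, because an endpoint at which $A_i$ accumulates lies in $D$. The profit of $SP_i$ is $\sum_I\int_I\psi_f\,df'$.

Let $h$ be any envelope with $h=g$ on $D$, and put

$$
H=L_{A_{-i}}h,\qquad k=h-\psi_h,\qquad \psi^*=\tfrac12(H-k).
$$

Suppose $f\le h$ on $A_{-i}$, and let $I$ be a cell containing options of $SP_i$. On $I$ we have $f=\psi_f+k-w$. Here $w$ interpolates $0$ on $A_i\cap I$ and the nonnegative values of $h-f$ at the endpoints, so it is convex. Hence $f''\le(\psi_f-2\psi^*)''$ on $I$. Integration by parts gives

$$
\int_I\psi_f\,df'\le\int_I(\psi^{*\prime})^2-\int_I(\psi_f'-\psi^{*\prime})^2, \tag{6}
$$

with equality if $f=h$ on $A_{-i}$.

Equation (2) says exactly that $\psi_h=\psi^*$. Any deviation by $SP_i$ from its solution produces an envelope with $g\le f\le h$ on $A_{-i}$. Thus (6) proves the equilibrium property and (4).

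**Uniqueness.** Now let $h$ be the envelope of any pure equilibrium. Write $P=h-g$ and $V(x)=\max_q(xq-h(q))$. Suppose an owner of $a\in A$ cuts its price there to $h(a)-\epsilon$, where $0<\epsilon<P(a)$. It attracts the interval $X\subseteq[0,1]$ on which the concave function

$$
w(x)=xa-h(a)+\epsilon-V(x)
$$

is positive. Let $\sigma\in[0,1]$ be a subgradient of $g$ at $a$, and put $\beta(q)=g(q)-g(a)-\sigma(q-a)\ge0$. Since $w'=a-q(x)$,

$$
P(a)-\epsilon-P(q(x))=\beta(q(x))+(x-\sigma)w'-w.
$$

Integrate by parts over $X$. The boundary terms are nonnegative and $w\le\epsilon$, so

$$
\int_X\big[P(a)-\epsilon-P(q(x))\big]dx\ge\int_X\beta(q(x))\,dx-2\epsilon|X|. \tag{7}
$$

The left side is a lower bound on the deviator's gain. If $a\in D$ and $P(a)>0$, the gains of two owners sum to at least $(P(a)-3\epsilon)|X|$, which is positive for small $\epsilon$. Hence $h=g$ on $D$.

Next let $(a,b)$ be a bounded gap on which $h$ has slope $s$. We claim that if $s<1$, then $h$ has a kink at $a$. If $P(a)=0$, this follows from $h\ge g$ and strict convexity. If $P(a)>0$ and there is no kink, then $|X|\to0$ as $\epsilon\to0$. But $X$ contains $(s,s+\epsilon/|Q|)$, on which $\beta(q(x))\ge\beta(b)>0$. The right side of (7) is then positive, a contradiction.

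Symmetrically, $s>0$ forces a kink at $b$. Since all slopes lie in $[0,1]$, the values $s=0$ and $s=1$ are impossible. Thus both kinks exist.

Finally, take a cell $I$ containing options of $SP_i$. Set $f=h+\epsilon(\psi^*-\psi_h)$ on $I$ and $f=h$ elsewhere. On $A_i\cap I$, the function $f$ equals the admissible function $(1-\epsilon)h+\frac\epsilon2(g+H)$, and at the endpoints of $I$ it is at least that function. So $f$ is convex on $I$, and $f\ge g$. Convexity at an endpoint in $D$ follows because $f=g$ there. At any other endpoint $h$ has a kink, which survives for small $\epsilon$. Hence $f$ is admissible.

Let $SP_i$ post $f$. If its rivals posted exactly $h$, it would earn the right side of (6) in every cell. Their actual prices are at least $h$, so it earns no less. Equilibrium therefore requires $\psi_h=\psi^*$ on $I$, which is (2). ∎

### B. The Entry Estimate

**Lemma 1.**

*(a) If an SP enlarges its menu, no existing margin rises.*

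*(b) Call a gap* safe *for $SP_i$ if its finite endpoints lie in $A_i\cup D$. If $SP_i$ adds options in the closures of safe gaps, enlarging $A$ to $\tilde A$, then existing margins do not change and $\pi_i$ rises by*

$$
\frac14\int\big((L_Ag-L_{\tilde A}g)'\big)^2 .
$$

*(c) Fix the options of $SP_i$ in a cell, with their margins given by (2). Its profit there is a convex function of the rival margins at the endpoints. The derivative with respect to the margin at an endpoint $a\notin A_i$ is $P(a_1)/|a_1-a|$, where $a_1$ is its option in the cell nearest to $a$.*

*Proof.* (a) The admissible function $\frac12(g+L_{A_{-i}}h)$ is at most $h$ on $A$, and hence everywhere. Also, enlarging $A_{-j}$ lowers $L_{A_{-j}}h$. So the old $h$ is a supersolution of the new system.

(b) The endpoints of a safe gap already lie in $A_{-j}$ for every $j\ne i$, so the old equations are unchanged. With $H=L_{A_{-i}}h$, the function $2\psi_i$ changes on the gap from $H-L_Ag$ to $H-L_{\tilde A}g$. On a bounded gap the old derivative is constant and the change has a derivative of mean zero. On an unbounded gap the old derivative is zero. Now apply (4).

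(c) The function $\psi_i=\frac12(H-k)$ is affine in the rival margins, which gives convexity. Suppose $a$ is the left endpoint. A unit increase in its margin changes $k'$ by $-1/(a_1-a)$ on $(a,a_1)$. It changes $H'$ by a constant, which is zero on an unbounded cell and orthogonal to $\psi_i'$ on a bounded one. Differentiating (4) gives the formula. ∎

Call a bounded gap *contested* if its endpoints lie outside $D$ and belong to different SPs. Every other gap is safe for some SP. For a contested gap $e=(a_e,b_e)$ with length $d_e$ and midpoint $z_e$, put

$$
\gamma_e=\frac{g(a_e)+g(b_e)}2-g(z_e)>0,\qquad
\mu_e^-=\frac{P(a_e)}{\sqrt{d_e}},\qquad \mu_e^+=\frac{P(b_e)}{\sqrt{d_e}},
$$

and $\Gamma_e=(\mu_e^-)^2+(\mu_e^+)^2$.

**Proposition 2.** *Let $m\ge6$ and $\eta\ge0$. If no SP can raise $\pi_i$ by more than $\eta$ by adding one option, then every contested gap satisfies $\gamma_e^2/d_e+\Gamma_e\le C\eta$, where $C$ is an absolute constant.*

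*Proof.* Fix a component $U$ of $\mathbb R\setminus D$. In $U$ the menus are disjoint and relatively closed, so contested gaps cannot accumulate inside $U$. Number them by consecutive integers. They cut $A\cap U$ into *blocks*, each owned by one SP.

Fix a contested gap and temporarily number it $0$. At least two SPs own none of the two nearest blocks on either side. Let one of them add the midpoint $z$. Write $\tilde P$ for the new margins, and put $y=P-\tilde P\ge0$ on $A$. By (2), $y$ vanishes outside $U$ and does not depend on which of these SPs enters.

**Step 1: the disturbance decays.** For $k\ge1$ put $y_k=y(a_k)$ and $\bar y_k=y(b_k)$. On each block not adjacent to gap $0$, equation (2) says that $2y$ is the affine interpolation of $y$ between the ends of the block's cell. The interpolation is constant if the cell is unbounded.

Let $M$ be the supremum of $y$ to the right of gap $k$. Then $2M\le\max(y_k,M)$, and so $\bar y_k\le y_k/2$.

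For the block just left of gap $k$, the affine function representing $2y$ has slope $-\tau_k$, where $\tau_k=(2y_k-\bar y_k)/d_k$. For the next block,

$$
\tau_{k+1}=(y_k-2\bar y_k)/d_k\ge0,
$$

and therefore $y_{k+1}\le\bar y_k$. Put $E_k=y_k\tau_k$ and $\rho=2-\sqrt3$. Since $1+\rho^2=4\rho$,

$$
\rho^2y_k(2y_k-\bar y_k)-\bar y_k(y_k-2\bar y_k)=2(\bar y_k-\rho y_k)^2\ge0.
$$

Consequently, whatever the lengths of the gaps and blocks,

$$
E_{k+1}\le\rho^2E_k,\qquad \frac{y_k}{\sqrt{d_k}}\le\sqrt{\tfrac23}\,\rho^{k-1}\sqrt{E_1}. \tag{8}
$$

Let $SP_j$ own the block immediately right of gap $0$. The entry lowers $L_{A_{-j}}h$ on its new cell by an affine function, which equals $2y$ on the block. Call its slope $-\tau^+$. If gap $1$ exists, then $\tau^+=\tau_1$. Otherwise the function is constant or vanishes at the right end of $U$. In all cases $\tau^+\ge0$. Thus $E^+:=y(b_0)\tau^+$ is nonnegative and is at least $E_1$. Define $\tau^-$ and $E^-$ symmetrically.

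**Step 2: the entrant's profit controls the disturbance.** Drop the subscript $0$ and write

$$
\tilde P(b)=S+W,\quad\tilde P(a)=S-W,\quad y(b)=Y+Z,\quad y(a)=Y-Z,
$$

so that $|W|\le S$. By (2), $\tilde P(z)=(S+\gamma)/2$. By (4), the new option earns

$$
G=(S+\gamma)^2/d.
$$

Before entry, $d$ times the slope of $L_{A_{-j}}h$ is $g(b)-g(a)+2P(b)-P(a)$. After entry it is $g(b)-g(a)+2\gamma+4\tilde P(b)-2\tilde P(z)$. Subtracting, and arguing symmetrically on the left, we obtain

$$
d\,\tau^\pm=(\gamma+2S-Y)\pm(W-3Z).
$$

It follows that

$$
\begin{aligned}
\tfrac d2\big(\Gamma+4E^++4E^-\big)
&=\big[S^2+(10S+4\gamma)Y-3Y^2\big]+\big[W^2+6WZ-11Z^2\big]\\
&\le S^2+\tfrac1{12}(10S+4\gamma)^2+\tfrac{20}{11}W^2\\
&\le\tfrac{368}{33}(S+\gamma)^2 .
\end{aligned}
$$

Equivalently,

$$
E^++E^-+\tfrac14\Gamma\le\tfrac{184}{33}\,G. \tag{9}
$$

**Step 3: summing over gaps.** By Lemma 1(c), the entrant's loss on its old options is at most a sum of terms, one for each end of a contested gap that it owns. On the right, these terms are $P(b_k)y_k/d_k$ with $k\ge2$ and $P(a_k)\bar y_k/d_k$ with $k\ge3$.

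The two possible entrants own different ends, and neither gains more than $\eta$. Restore the original numbering, and put $\chi_2=0$ and $\chi_k=\frac12$ for $k\ge3$. Adding the two entrants' inequalities and using (8) gives

$$
2(G_e-\eta)\le\sqrt{\tfrac23}\sum_{k\ge2}\rho^{k-1}\Big[\sqrt{E_e^+}\,(\mu^+_{e+k}+\chi_k\mu^-_{e+k})+\sqrt{E_e^-}\,(\mu^-_{e-k}+\chi_k\mu^+_{e-k})\Big].
$$

Terms for nonexistent gaps are omitted.

Fix a gap $e_0$ and a number $\vartheta\in(\rho,1)$. Multiply by $w_e=\vartheta^{|e-e_0|}$ and sum over $e$. The sums converge because profits are bounded by (3). Using $\sqrt E\,\mu\le E+\mu^2/4$, the bound $w_e\le\vartheta^{-k}w_{e\pm k}$, and (9), we get

$$
2\sum_ew_e(G_e-\eta)\le\tfrac{184}{33}K(\vartheta)\sum_ew_eG_e,
\qquad K(\vartheta)=\sqrt{\tfrac23}\sum_{k\ge2}(1+\chi_k)\rho^{k-1}\vartheta^{-k}.
$$

Now

$$
K(1)=\sqrt{\tfrac23}\;\frac{\rho+\rho^2/2}{1-\rho}<0.339,\qquad \tfrac{184}{33}\cdot0.339<1.9.
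$$

Choose an absolute $\vartheta<1$ with $\frac{184}{33}K(\vartheta)\le1.9$. Then $G_{e_0}\le20\eta\sum_ew_e\le C\eta$. Since $\gamma^2/d\le G$, and $\Gamma\le23G$ by (9), the proposition follows. ∎

### C. Proof of Theorem 1

Suppose $SP_i$ chooses a menu that makes the union of all menus $\tilde A$. If the rival margins at the ends of its cells are set to zero, then $2\psi_i=L_{A_{-i}}g-L_{\tilde A}g$. The orthogonality used in Lemma 1(b) shows that its profit is

$$
\frac14\int\big((L_{A_{-i}}g-g)'\big)^2-\frac14\int\big((L_{\tilde A}g-g)'\big)^2. \tag{10}
$$

**Sufficiency.** Under condition 2, the relevant endpoints remain in $D$ after any deviation by $SP_i$. So (10) is its actual profit, and condition 1 maximizes it.

**Necessity of condition 1.** In equilibrium no safe gap meets $Q$, by Lemma 1(b) and strict convexity. There is no contested gap, by Proposition 2 with $\eta=0$. Hence $A=Q$. Since menus are closed, the finite endpoints of every cell meeting $Q$ lie in $D$. Thus (10) gives (5).

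**Necessity of condition 2.** Suppose such a cell of $SP_i$ has an endpoint $a$ listed by only one rival, $SP_j$. By symmetry, assume it is the left endpoint. Let $SP_i$ delete $(a-\epsilon,a+\epsilon)$ from its menu, where $\epsilon$ is so small that no third SP lists a point of this interval.

The point $a$ is still offered, and $g'$ has one-sided limits at $a$. The second term of (10) is therefore $o(\epsilon)$.

By strict convexity, $(L_{A_{-i}}g-g)(a+\epsilon)\ge\theta\epsilon$ for some $\theta>0$ and all small $\epsilon$. So (2) gives $\tilde P(a+\epsilon)\ge\theta\epsilon/2$. The new cell of $SP_j$ around $a$ ends at $a+\epsilon$ and extends at least $\epsilon$ to the left of $a$. Hence

$$
\tilde P(a)\ge\tfrac14\tilde P(a+\epsilon)\ge\theta\epsilon/8.
$$

Apply Lemma 1(c), starting from zero rival margins. The derivative at $a$ is at least $\theta/2$, and all other derivatives are nonnegative. The deviation gains at least $\theta^2\epsilon/16-o(\epsilon)>0$, a contradiction.

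**Welfare.** Up to null sets, consumer $x$ selects a risk above $q$ exactly when $x>h'(q)$. The efficient threshold is $g'(q)$. The surplus loss is therefore $\frac12\int(h'-g')^2$. When $A=Q$, we have $h-g=\psi_i$ on the cells of $SP_i$ and $h=g$ on $D$. By (4), the loss equals $\frac12\sum_i\pi_i$. ∎

### D. Proof of Theorem 2

Put $\delta=\eta^{1/3}$. All constants depend only on $\kappa$.

**Gaps are short.** A bounded gap of length $d$ has $\gamma\ge d^2/(8\kappa)$. If it is safe, its midpoint is worth $\gamma^2/d$ to some SP, by Lemma 1(b). If it is contested, Proposition 2 applies. If an unbounded gap meets $Q$ in length $d$, adding the endpoint of $Q$ is worth at least $d^3/C$. Thus every gap meets $Q$ in length at most $C_1\delta$.

**Cells are short.** Let a cell of $SP_j$ meet $Q$ in an interval of length $\ell\ge20C_1\delta$. The middle third of this interval contains consecutive options $a_0<a<b$, listed only by $SP_j$. Put $d=b-a$ and $\bar d=a-a_0$. By property (b) and Lemma 1(b),

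$$
\eta\le\kappa^2d\bar d(d+\bar d)/16,
$$

so $d\ge\delta/C$.

Let another SP add the midpoint $z$ of $(a,b)$. By (2),

$$
2\tilde P(b)\ge(L_{A_{-j}\cup\{z\}}g-g)(b)\ge d\ell/C.
$$

The new option therefore earns at least $\tilde P(b)^2/(4d)\ge d\ell^2/C$.

To bound the entrant's loss, number the contested gaps to the right of $z$, within its component of $\mathbb R\setminus D$, as $1,2,\dots$. The proof of (8) applies unchanged. Since $y\le P$, we have $E_1\le2y_1^2/d_1\le2\Gamma_1$. By Lemma 1(c), the loss on the right is at most

$$
C\sum_{k\ge1}\rho^{k-1}\sqrt{\Gamma_k\Gamma_1}\le C\eta,
$$

where we used Proposition 2. The same holds on the left. Property (a) now gives $d\ell^2\le C\eta$, and hence $\ell\le C\delta$.

**Conclusion.** Since cells are short and $g'(Q)=[0,1]$, we have $L_{A_{-j}}g-g\le C\delta^2$ for every $j$. By (3), all margins are at most $C\delta^2$. Each consumer has an option within $C\delta$ of her ideal, so her utility is within $C\delta^2$ of her largest possible surplus. The surplus from the option she selects is at least her utility. Since $g''\ge1/\kappa$, that option lies within $C\delta$ of her ideal. ∎

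### E. Proof of Theorem 3 for $m=3,4$

**Step 1: the market.** Fix a small $\zeta>0$. Let $(q_j)_{j\in\mathbb Z}$ increase from $0$ to $1$, with $d_j=q_{j+1}-q_j$ proportional to $e^{-\zeta|j|}$. Let $\bar g$ interpolate $q^2/2$ linearly at these points, and set

$$
Q=[0,1],\qquad g=(1-\zeta)\bar g+\zeta q^2/2,\qquad A_i=\{0,1\}\cup\{q_j:j\equiv i \bmod m\}.
$$

This $g$ satisfies Assumption 2 and is obtained by a suitable choice of $R_P-C_P$. Equation (2) becomes

$$
\frac{2P_j-P_{j-1}}{d_{j-1}}+\frac{2P_j-P_{j+1}}{d_j}=\frac{d_{j-1}+d_j}2 .
$$

Comparison with sub- and supersolutions gives $P_j=\frac12d_j^2(1+O(\zeta))$, uniformly in $j$.

**Step 2: deviations.** Fix a deviator. Its *long* cells are $(q_{j-1},q_{j+1})$, where $q_j$ is one of its prescribed options. Its other bounded cells are *short*.

By Lemma 1(b), we may assume that the deviating menu $B$ contains $0$ and $1$ and meets each closed bounded cell in an interval or not at all. We may also assume that $B$ contains no rival point $q_j$. Indeed, deleting neighborhoods of those points can only raise rival margins, by Lemma 1(a). At the old margins, the profit in each cell converges to its old value as the neighborhoods shrink. Lemma 1(c) and Fatou's lemma show that a profitable deviation remains profitable.

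Consider a cell of length $\ell$ with rival margins $p,\bar p$ at its ends, and put $c=L_{A_{-i}}g-g$. If $B$ meets the cell, let $s,\bar s>0$ be the distances from the ends of the cell to $B$. Let $c_s,c_{\bar s}$ be the values of $c$ at the corresponding ends of the deviator's interval. By (2) and (4), its profit in the cell is

$$
\Pi=\frac14\left[\frac{(p+c_s)^2}{s}+\frac{(\bar p+c_{\bar s})^2}{\bar s}+\int_{B\cap\text{cell}}(c')^2-\frac{(p-\bar p)^2}{\ell}\right]. \tag{11}
$$

If $B$ misses the cell, then $\Pi=0$. At the end with margin $p$, define

$$
\phi=\frac{3p+c_s}{2s}+\frac{p-\bar p}{2\ell}\ \text{ if $B$ meets the cell},\qquad
\phi=\frac{2p-\bar p}{\ell}\ \text{ otherwise}. \tag{12}
$$

At a rival point, (2) is the following *balance equation*: the two adjacent values of $\phi$ sum to the jump in the slope of $L_{A_{-i}}g$. Note that $\phi\ge(2p-\bar p)/\ell$ in both cases.

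**Step 3: the limiting inequalities for $m=4$.** Near $q_j$, measure lengths in units of $d_j$ and margins in units of $d_j^2/2$. As $\zeta\to0$, the points become the integers. Short cells have $c=0$, and long cells have $c(s)=\min(s,2-s)$.

Call a rival point *outer* if it bounds a long cell, and *middle* otherwise. The balance sums are $3$ at outer points and $2$ at middle points. The prescribed menu gives all margins equal to $1$. Its values of $(\Pi,\phi)$ are $(\Pi^0,\phi^0)=(2,2)$ in long cells and $(0,1)$ in short cells.

Put $\lambda=(p+1)/6$ at an outer point with margin $p$, and $\lambda=r/6$ at a middle point with margin $r$. For each cell define

$$
\Psi=\Pi-\Pi^0-\sum_{\text{ends}}\lambda(\phi-\phi^0)\mp\frac12\sum_{\text{outer ends}}(p-1), \tag{13}
$$

with the minus sign for long cells and the plus sign for short cells. By the balance equations, the terms added to $\Pi-\Pi^0$ cancel between adjacent cells.

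*Long cells.* Define $\xi$ at each end by $\phi=\frac74p-\frac14\bar p+\frac12+\xi$. If $s=\bar s=1$, then $\xi=\bar\xi=0$ and $\Psi=-\frac16(p-\bar p)^2$. The effects of changing $s$ and $\bar s$ are additive.

- For $s\le1$, we have $\xi=\frac32p(1/s-1)$, and $\Psi$ changes by $-\xi/6$.
- For $s>1$, we have $\xi=-(1-1/s)(\frac32p+1)$, and $\Psi$ changes by $-(1-1/s)(7p+10)/12\le-|\xi|/4$.

If $B$ misses the cell, then $\xi,\bar\xi<0$ and $|\xi|+|\bar\xi|=p+\bar p+1$. In that case

$$
\Psi=-\tfrac13-\tfrac14(p+\bar p)-\tfrac16(p^2+\bar p^2-p\bar p)\le-\tfrac14(|\xi|+|\bar\xi|).
$$

In all cases,

$$
\Psi\le-\tfrac16(|\xi|+|\bar\xi|). \tag{14}
$$

*Short cells.* Let $p$ and $r$ be the outer and middle margins. If $B$ misses the cell, then

$$
\Psi=-\tfrac16\big[(p-1)^2+(r-1)^2+(p-r)^2\big]\le0. \tag{15}
$$

If $B$ meets it at distance $s$ from the outer end, then

$$
\Psi=p\Big(\frac7{12}-\frac1{4s}\Big)+\frac r4-\frac13-\frac{(p-r)^2}3 .
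$$

We bound this using the balance equations. Let $M_1$ and $M_2$ be the suprema of the outer and middle margins, which are finite by Step 5. The lower bound on $\phi$ gives $3M_1\le3+M_1/2+M_2$ and $4M_2\le2+2M_1$. Hence $M_1\le7/4$, and both outer neighbors of our middle point have margin at most $31/24+r/3$.

The balance equations at the two ends of the cell now give

$$
r\Big(\frac3{2\bar s}+2\Big)\le4,\qquad p\Big(\frac3{2s}+\frac94\Big)\le3+\frac r2+|\xi|,
$$

where $\xi$ belongs to the long cell at the outer end. Since $\bar s\le1-s$, the first inequality yields $r\le2-6/(7-4s)\le8/7$.

If $s\le3/7$, then $\Psi\le2/7-1/3$. Otherwise, multiply the second inequality by $(7s-3)/(18+27s)$, which is at most $4/45$. Using $\frac14+\frac2{45}<\frac3{10}$, we obtain

$$
\Psi\le\frac79+\frac35-\frac13-\frac{92/9}{4(2+3s)}-\frac{27/5}{3(7-4s)}+\frac4{45}|\xi| .
$$

The two denominators involving $s$ sum to $29$. By the Cauchy–Schwarz inequality, those two fractions sum to at least $(\sqrt{92/9}+\sqrt{27/5})^2/29>1.05$. In both cases,

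$$
\Psi\le-\frac1{200}+\frac4{45}|\xi|. \tag{16}
$$

**Step 4: the limiting inequalities for $m=3$.** All rival points are now outer. In (13), use $\lambda=p/6+7/30$ and replace $\frac12$ by $\frac25$.

In a long cell this subtracts $(\xi+\bar\xi)/15$ from $\Psi$. Since $\frac14-\frac1{15}>\frac16$, inequality (14) still holds. For a short cell with margins $p,r$, formula (15) is unchanged. If $B$ meets the short cell, then

$$
\begin{aligned}
\Psi&=\tfrac{17}{30}(p+r)-\tfrac7{20}\Big(\frac ps+\frac r{\bar s}\Big)-\tfrac13(p-r)^2-\tfrac13\\
&\le\tfrac{13}{60}|p-r|-\tfrac13(p-r)^2-\tfrac13<-\tfrac14 .
\end{aligned}
$$

Here we used $p/s+r/\bar s\ge p+r+2\min(p,r)$. So (16) holds as well.

**Step 5: returning to $\zeta>0$.** Normalize each rival margin by its prescribed value $P_j$. Normalize positions by the piecewise affine map $q_j\mapsto j$. In a cell $I$ with left endpoint $q_j$, measure $\phi$ in units of $d_j/2$ and profit in units of $w_I=d_j^3/4$. The weights $w_I$ are summable, and adjacent weights have ratio $1+O(\zeta)$.

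Rival margins are largest when the deviator lists only $\{0,1\}$. In that case a large constant times $d_j^2$ is a supersolution. So the normalized margins $p$ are bounded, uniformly over deviations and small $\zeta$. By (12) and the balance equations, so are the ratios $p/s$.

Define $\xi$ by the formulas of Step 3. Let $\Delta_I=|\xi|+|\bar\xi|$ for a long cell. For a short cell, let $\Delta_I=1$ if $B$ meets it and $\Delta_I=0$ otherwise. Put

$$
N_I=\Delta_I+|p-1|+|\bar p-1|.
$$

We claim that the actual changes in $\Pi$ and $\phi$ caused by the deviation are $O(N_I)$, and differ from their limiting expressions by $O(\zeta N_I)$.

To see this, note that (11) and (12) are polynomials in the bounded variables $p,\bar p,p/s,\bar p/\bar s$. Their coefficients are functions of $(s,\bar s)$ that lie within $O(\zeta)$ of their limits in both supremum and Lipschitz norm. This settles short cells that $B$ misses. It also settles long cells that $B$ meets, because there

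$$
|s-1|+|p/s-1|\le C(|\xi|+|p-1|).
$$

In the remaining cases $\Delta_I\ge1$, and the uniform $O(\zeta)$ bound suffices.

The balance inequalities behind (16) therefore hold up to $O(\zeta)$, and so does (16). After weighting by $w_I$, the added terms in (13) cancel up to $O(\zeta)\sum_Iw_IN_I$. Each outer point bounds one long and one short cell, and $\frac16-\frac4{45}>\frac1{200}$. Hence (14)–(16) bound the deviator's total gain by

$$
-\frac1{200}\sum_Iw_I\Delta_I+C\zeta\sum_Iw_IN_I. \tag{17}
$$

Finally, consider the balance equation at a rival point between cells $I$ and $J$. If $p$ is its margin and $p_-,p_+$ are those of the neighboring rival points, the equation gives

$$
\tfrac{15}4|p-1|\le|p_--1|+|p_+-1|+C(\Delta_I+\Delta_J)+C\zeta(N_I+N_J).
$$

Multiply by the local weight and sum. Since $15/4>2$, for small $\zeta$ we obtain $\sum_Iw_IN_I\le C\sum_Iw_I\Delta_I$. Thus (17) is nonpositive once $\zeta$ is small enough. The constants do not depend on the deviator or on $B$, so the prescribed menus are played in a pure SPNE. Their union is countable. ∎
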